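# Default Logic and Bounded Incidence Treewidth: A Conditional Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte, Hecher, and Schindler solve the existence, counting, and enumeration problems for stable extensions when the semi-primal graph of a default theory has small treewidth. They expect their algorithms to extend to the incidence graph. We determine for which formulas such an extension exists.

Let theories be written in any set of formulas that contains the constants and all clauses of at most three literals and is closed under negation and renaming. Assume that, for some $\varepsilon>0$ and all large $m$, 3-SAT with $m$ clauses needs circuits of size $2^{m^\varepsilon}$. Then only two cases occur. Either all these problems are fixed-parameter tractable in the incidence treewidth, with linear delay for enumeration, or extension existence (Ext) has no polynomial algorithm at some *constant* incidence treewidth. We characterize the two cases by the communication matrices of the formulas.

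The hard case includes formulas for which classical reasoning is easy. For read-once and-or chains, Ext is NP-complete at incidence treewidth 9. With only logarithmically many alternations per chain, satisfiability is fixed-parameter tractable, but Ext at treewidth 9 is still not polynomial unless the exponential time hypothesis fails.

## 1 Introduction

Reiter's *default logic (DL)* [16] extends classical logic by rules that may be applied as long as nothing contradicts them. The coherent outcomes of applying such rules are the *stable extensions*. Each is described by the rules that generate it, its *stable default set*. The basic tasks are to decide whether such a set exists (Ext), to find one (CompSE), to count them (#SE), and to list them (EnumSE). Already Ext is $\Sigma^p_2$-complete [8].

Treewidth offers a way around this hardness. Meier et al. [14] applied Courcelle's theorem to a graph with a vertex for every subformula. Fichte, Hecher, and Schindler [7] gave explicit dynamic programming (DP) algorithms for all four tasks on the *semi-primal graph*. In that graph the variables of each formula form a clique, so bounded treewidth excludes formulas with many variables. The *incidence graph* only joins each default to its variables and has no such limitation. In their conclusion, the authors of [7] state the belief that their algorithms extend to it.

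Some restriction on formulas is clearly needed: a single default can express an arbitrary satisfiability instance, and its incidence graph is a star. One might hope that any restriction that makes classical reasoning tractable suffices. For constraints given as tables, satisfiability is polynomial at every fixed incidence treewidth, though W[1]-hard [17]. The same holds for logic programs with cardinality constraints [15]. De Colnet, Szeider, and Zhang [4] obtained fixed-parameter tractable (FPT) compilation and model counting for *slim* constraints, which have boundedly many subfunctions on every set of variables. This leaves the question of which formulas admit the extension proposed in [7].

*Contributions.* We answer this question for every *language*, that is, every set of formulas that contains the constants and the clauses of at most three literals and is closed under negation and renaming. Under a circuit lower bound for 3-SAT (Hypothesis 1), either all four tasks are FPT in the incidence treewidth $k$, or Ext is not polynomial for some constant $k$ (Theorem 3). The first case holds exactly when two conditions are met: subfunctions can be compared in polynomial time, and conjunctions of constantly many formulas have only logarithmically large triangular submatrices in their communication matrices.

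The border differs from that of classical reasoning. For read-once and-or chains with $r$ literals we obtain the following (Corollary 1), where ETH is the exponential time hypothesis.

| Blocks of equal connectives | Satisfiability | Ext |
|---|---|---|
| $(\log r)^{o(1)}$ | FPT | FPT |
| $\lceil\log (r+1)\rceil$ | FPT | quasi-polynomial for fixed $k$; under ETH not polynomial for $k\ge 9$ |
| unrestricted | polynomial for fixed $k$ | NP-complete for fixed $k\geq 9$ |

The main step is a recursive construction that turns arbitrary triangular submatrices into a definition of an arbitrary relation, at a treewidth independent of the relation (Lemma 4).

Several other ingredients are known. Triangular submatrices were studied by Lovász and Saks [13], and their complements are the semi-ladders of [5]. Large domains make quantified constraints hard on trees [9]. Letting an inner quantifier select a clause, and passing pointers along a decomposition, are ideas from lower bounds for quantified formulas [12, 6]. Our algorithm combines DP over classes of rows and columns [2] with crossing sequences [10].

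## 2 Default Logic

Formulas are built from variables, $\top$, and $\bot$ with $\neg,\wedge,\vee$. For use in examples, we also admit parity and "at least $j$ of" as connectives of any arity. The size $\|f\|$ of a formula is the number of nodes of its syntax tree. Logarithms are binary, and $[N]=\{1,\dots,N\}$. Statements marked with $\star$ are proved in the appendix.

A *default* $d=\frac{\alpha(d):\beta(d)}{\gamma(d)}$ consists of a prerequisite, a justification, and a conclusion. As in [7], a *theory* $D$ is a finite set of defaults. Its size $n$ is the total size of its formulas.

**Definition 1.** For $S\subseteq D$, let $E(S)=\{\gamma(d)\mid d\in S\}$ and
$$J(S)=\{d\in D\mid E(S)\cup\{\beta(d)\}\text{ is satisfiable}\}.$$
For $U\subseteq D$, let $\mathrm{cl}(U)$ be the least set $S$ that contains every $d\in U$ with $E(S)\models\alpha(d)$. A set $S$ is a *stable default set* if $S=\mathrm{cl}(J(S))$.

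The least set exists because the closure condition is preserved by intersections. Definition 1 rewords [7, Definition 2]. Stable default sets are the sets of generating defaults of the consistent stable extensions [7, 16]. The next observation is immediate.

**Observation 1.** *The map $\mathrm{cl}$ is a bijection from the sets $U$ with $U=J(\mathrm{cl}(U))$ to the stable default sets. Its inverse is $J$.*

We call $\frac{\top:\top}{\psi}$ the *fact* $\psi$. For a variable $e$, we call $\frac{\top:e}{e}$ the *choice* $e$.

**Lemma 1.** *Let $D$ consist of facts $\Psi$ and of choices. If $\Psi$ is unsatisfiable, then $D$ has no stable default set. Otherwise, its stable default sets consist of all facts and a maximal set of choices consistent with $\Psi$. Adding the default $\frac{\top:s}{\bot}$ leaves exactly those sets $S$ for which $E(S)\cup\{s\}$ is unsatisfiable.*

*Proof.* All prerequisites are $\top$, so stability means $S=J(S)$. If $E(S)$ is unsatisfiable, then $J(S)=\emptyset\ne S$. If $E(S)$ is satisfiable, then $J(S)$ contains all facts and exactly the choices consistent with $E(S)$. In this case the added default is not in $S$, so stability requires that it is not in $J(S)$. ∎

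By the sparsification lemma, ETH excludes time $2^{o(m)}$ for 3-SAT with $m$ clauses [11]. For arbitrary languages we use the following hypothesis.

**Hypothesis 1.** *There is an $\varepsilon>0$ such that, for all sufficiently large $m$, every Boolean circuit that decides 3-SAT on formulas with at most $m$ clauses has at least $2^{m^\varepsilon}$ gates.*

Its exponent is weaker than that of ETH, but it is non-uniform and concerns almost all $m$. We use this form because the hard formulas of an arbitrary language may be difficult to find and may occur only at rare sizes.

## 3 Incidence Graphs and Languages of Formulas

**Tree Decompositions.** A *tree decomposition (TD)* of a graph assigns a *bag* $\chi(t)$ of vertices to each node $t$ of a tree. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least width. A *nice* TD is rooted, has empty bags at the root and the leaves, and otherwise has only introduce, removal, and join nodes. For a graph of size $n$ and treewidth $k$, a nice TD of width $k$ can be computed in time $2^{O(k^3)}n$ [1, 3].

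**Graph Representations.** The *incidence graph* $I(D)$ has the variables and defaults of $D$ as vertices and joins each default to the variables in it. Its treewidth is the *incidence treewidth* of $D$. For a set $\Psi$ of formulas, $I(\Psi)$ is the incidence graph of the facts $\Psi$. Simulating $\top$ and $\bot$ by one extra variable, as in [7], raises the treewidth by at most one.

**Languages.** A *language* is a set $\mathcal F$ of formulas that contains $\top$, $\bot$, and all clauses of at most three literals, and is closed under negation and injective renaming of variables. A theory is *over* $\mathcal F$ if all its formulas belong to $\mathcal F$. Algorithms may assume that their input is over $\mathcal F$.

For a formula $f$ and a partition $(X,Y)$ of its variables, the *matrix* of $f$ has a row for each assignment $a$ of $X$, a column for each assignment $b$ of $Y$, and entries $f(a,b)$. Row $a$ is thus the subfunction $f[a]$. Let $w(f)$ be the largest number of distinct rows over all partitions. Following [4], we call $\mathcal F$ *slim* if $w$ is bounded on $\mathcal F$.

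**Definition 2.** A *staircase* of length $N$ in a 0/1 matrix $M$ consists of rows $a_1,\dots,a_N$ and columns $b_1,\dots,b_N$ with
$$M(a_i,b_i)=1\ \text{ for all } i,\qquad M(a_i,b_j)=0\ \text{ for all } i>j .$$
A staircase of a formula is a staircase in one of its matrices. Let $\lambda(c,n)$ be the greatest length of a staircase of a conjunction of at most $c$ formulas from $\mathcal F$, each of size at most $n$.

**Definition 3.** A language is *thin* if, for every $c$, we have $\lambda(c,n)\le\log n$ for all sufficiently large $n$. It is *testable* if $f[a]\equiv f[a']$ can be decided in polynomial time, given $f\in\mathcal F$ and two assignments $a,a'$ of the same set of variables.

We order columns entrywise. The *union* of columns is their entrywise disjunction.

**Lemma 2 ($\star$).** *Let $M$ have no staircase longer than $\ell$.*

1. *Every strictly decreasing sequence of columns has at most $\ell+1$ members.*
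2. *If every column is a union of columns from a fixed set of $q$ columns of $M$, then $M$ has at most $(q+1)^\ell$ distinct columns and at most $(q+1)^\ell$ distinct rows.*
3. *If the complement of $M$ has no staircase longer than $\ell'$, then $M$ has at most $2^{\ell+\ell'}$ distinct rows.*

**Lemma 3 ($\star$).** *We have $\lambda(c+c',n)\ge\lambda(c,n)\,\lambda(c',n)$. If $w(f)\le w$ for all $f\in\mathcal F$ of size at most $n$, then $\lambda(c,n)\le w^c$.*

Hence slim languages are thin, and a language is thin exactly when $\lambda(c,n)=(\log n)^{o(1)}$ for every $c$.

**Example 1.** A *chain* is a formula $\ell_1\circ_1(\ell_2\circ_2(\cdots\ell_r))$ with literals of distinct variables and $\circ_i\in\{\wedge,\vee\}$. A *block* is a maximal run of equal connectives. For a nondecreasing integer function $B\ge1$, let $\mathcal C_B$ be the least language that contains, for every $r$, the chains with $r$ literals and at most $B(r)$ blocks.

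Place $\ell_i$ in the block of $\circ_i$, and $\ell_r$ in the last block. For fixed $X$, a subfunction depends only on the first block, if any, in which an assigned literal is true under $\vee$ or false under $\wedge$. Hence $w(f)\le B(r)+1$. A chain can be evaluated from left to right with the three states true, false, and undecided. Two subfunctions can be compared by reachability in the product of these evaluations, so $\mathcal C_B$ is testable.

For $N\ge2$, the chain
$$x_1\vee(\neg y_1\wedge(x_2\vee(\neg y_2\wedge\cdots(\neg y_{N-1}\wedge x_N))))$$
has $2N-2$ blocks. Let $a_i$ make only $x_i$ true, and let $b_j$ make only $y_j$ true (none for $j=N$). The chain is true under $(a_i,b_j)$ exactly when $i\le j$, which gives a staircase of length $N$. We may pad the last block with variables that all $a_i$ make true. Thus $\lambda(1,3r)\ge\min(B(r),r)/2$. Consequently, $\mathcal C_B$ is thin if and only if $B(r)=(\log r)^{o(1)}$. ∎

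**Example 2.** Consider the language generated by parities of at most $1+(\log\log r)^2$ monomials in $r\ge2$ variables. It is testable, by cancelling equal monomials. Its formulas of size at most $n$ have matrices of rank $O((\log\log n)^2)$ over $\mathrm{GF}(2)$. Rank is submultiplicative under conjunction and bounds the length of staircases, so the language is thin. Yet a padded inner product has at least $(\log r)^{\log\log r}$ subfunctions, far more than a chain with logarithmically many blocks. The number of subfunctions therefore does not determine thinness. ∎

## 4 Encoding Satisfiability at Constant Treewidth

We begin with the idea. A formula with a staircase of length $N$ acts as a channel for a number in $[N]$. If one side writes $a_i$ and the other writes $b_j$, the formula forces $i\le j$ and permits $i=j$. On a ring of such channels all numbers must agree. Each formula is a single vertex of the incidence graph, however large $N$ is.

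The difficulty is that the assignments $a_i$ and $b_i$ are arbitrary. Each station on the ring must enforce a relation with $N$ tuples, and storing the number in binary would cost width $\log N$. Instead, we write the number with two digits and build each station from two rings for numbers up to about $\sqrt N$. The outer formulas are not needed inside the inner stations, so the width does not grow with the recursion.

**Definition 4.** For $N\ge2$, let $h=\lceil\log\log N\rceil$ and $N_j=\lceil N^{1/2^j}\rceil$. A *$(c,N)$-kit* over $\mathcal F$ is a sequence $g_1,\dots,g_h$, where $g_j$ is a conjunction of at most $c$ formulas from $\mathcal F$, given with a staircase of length $N_j$. Its *cost* is $\prod_j\|g_j\|$.

Note that $N_0=N$, $N_h=2$, and $N_{j-1}\le N_j^2$.

**Lemma 4.** *Given a $(c,N)$-kit of cost $\sigma$ and a nonempty relation $R\subseteq\{0,1\}^r$ with at most $N$ tuples, one can construct in time $(rN\sigma)^{O(1)}$ a set $\Psi\subseteq\mathcal F$ with distinguished variables $y_1,\dots,y_r$ such that:*

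1. *The restrictions of the models of $\Psi$ to $(y_1,\dots,y_r)$ are exactly the tuples of $R$.*
2. *$I(\Psi)$ has a TD with bags of size at most $7c+3$. This TD contains a path, its* spine*, with bags of size at most $5c+3$. The spine splits into $r$ consecutive nonempty segments, and all bags of the $i$-th segment contain $y_i$.*

*Proof.* We treat relations with at most $N_j$ tuples for $j=h,h-1,\dots,0$. For a bit $\delta$, write $(y=\delta)$ for the corresponding literal.

For $j=h$, write $R=\{\xi,\xi'\}$, possibly with $\xi=\xi'$. Take a fresh variable $z$ and the clauses $z\to(y_i=\xi_i)$ and $\neg z\to(y_i=\xi'_i)$. The bags $\{z,y_i\}$ form the spine. Each clause gets a leaf bag containing it and its two variables.

*Construction.* Now let $|R|\le N_{j-1}$. Write $g_j=g(X,Y)$, with staircase $a_v,b_v$ for $v\in[N_j]$, and drop conjuncts without variables. Fix a surjection $\pi:[N_j]^2\to R$.

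A *position* is a triple $u=(i,p_1,p_2)\in[r]\times[N_j]^2$. Number the positions $1,\dots,P$ lexicographically and read these numbers modulo $P$. For each position $u$ and each digit $\nu\in\{1,2\}$, take fresh copies $X_u^\nu,Y_u^\nu$ of $X,Y$ and a fresh variable $z_u^\nu$. The set $\Psi$ has three kinds of parts.

- The *link* $G_u^\nu$ is the set of at most $c$ conjuncts of $g(X_u^\nu,Y_{u+1}^\nu)$.
- The *station* $(u,\nu)$ is obtained by induction, with fresh auxiliary variables. On the variables $(z_u^\nu,X_u^\nu,Y_u^\nu)$ it defines the relation
$$\{([v=p_\nu],\,a_v,\,b_v)\mid v\in[N_j]\},$$
where $[v=p_\nu]$ is the truth value of the equation.
- The *output clause* $C_u$ is $z_u^1\wedge z_u^2\to(y_i=\pi(p_1,p_2)_i)$.

*Models.* In a model of $\Psi$, every station $(u,\nu)$ carries the tuple of some value $v_u^\nu$. The link $G_u^\nu$ gives $v_u^\nu\le v_{u+1}^\nu$. Since the positions are cyclic, these values equal a single number $v^\nu$. The output clause at position $(i,v^1,v^2)$ then forces $y_i=\pi(v^1,v^2)_i$.

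Conversely, fix $v^1,v^2$. Give every station $(u,\nu)$ a model with value $v^\nu$, and set $(y_1,\dots,y_r)=\pi(v^1,v^2)$. The links hold because $g(a_v,b_v)=1$, and the output clauses hold by construction. This proves (1).

*Decomposition.* For $u=(i,p_1,p_2)$, put $Z_u=G_P^1\cup G_P^2\cup\{y_i,z_u^1,z_u^2\}$ and
$$\chi_u^1=Z_u\cup G_{u-1}^1\cup G_u^1\cup G_{u-1}^2,\qquad \chi_u^2=Z_u\cup G_u^1\cup G_{u-1}^2\cup G_u^2 .$$
The new spine is $\chi_1^1,\chi_1^2,\chi_2^1,\chi_2^2,\dots,\chi_P^1,\chi_P^2$. Its bags have size at most $5c+3$, and it has the required segments.

Attach the leaf bag $\{C_u,y_i,z_u^1,z_u^2\}$ to $\chi_u^2$. In the TD of station $(u,\nu)$, add $G_{u-1}^\nu\cup G_u^\nu$ to the bags of its spine and to no others. Join one of these bags that contains $z_u^\nu$ to $\chi_u^\nu$. The enlarged bags have size at most $7c+3$. They are not on the new spine, so later steps of the induction do not enlarge them again.

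Every variable of $X_u^\nu\cup Y_u^\nu$ occurs on the spine of its station, so all edges of the links are covered. For $u<P$, the link $G_u^\nu$ occurs in the three consecutive bags from $\chi_u^\nu$ to $\chi_{u+1}^\nu$ and in the station spines attached to these two ends. The links $G_P^\nu$ occur on the whole new spine and in station spines attached to it. The bags containing any other vertex are connected by construction and induction. This proves (2).

*Size.* Suppose relations of arity $r$ with at most $N_j$ tuples need size at most $rT_j$. Then $T_h=O(1)$. A station has arity at most $\|g_j\|+1$, so we may take $T_{j-1}=K N_j^2\|g_j\|T_j$ for an absolute constant $K$. Since $N_j\le2N^{1/2^j}$, we obtain
$$T_0=O\big((4K)^hN^2\sigma\big)=N^{O(1)}\sigma .$$
The construction takes time polynomial in $rT_0$. ∎

Next, we apply the lemma to a relation with one tuple per clause.

**Proposition 1.** *Given a 3-CNF $\varphi$ with at most $m$ clauses and a $(c,m)$-kit of cost $\sigma$, one can construct in time $(m\sigma)^{O(1)}$ theories $D_\varphi$ and $D'_\varphi$ over $\mathcal F$ of incidence treewidth at most $7c+2$ such that:*

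1. *The stable default sets of $D_\varphi$ correspond bijectively to the models of $\varphi$.*
2. *$D'_\varphi$ consists of a satisfiable set of facts and of choices. Its stable default sets are those of $D_\varphi$ and at most $m$ others, which can be listed within the same time.*

*Proof.* We may assume that $\varphi$ has a clause. Let $\mathrm{Lit}$ be the set of literals over its variables. Let $R$ consist of the characteristic vectors of the sets $\mathrm{Lit}\setminus C$, for the clauses $C$ of $\varphi$. Lemma 4 gives a set $\Psi$ with variables $y_\ell$ for $\ell\in\mathrm{Lit}$. We order them so that $y_{\neg x}$ directly follows $y_x$.

Take fresh variables $s$ and $e_\ell$. The theory $D'_\varphi$ consists of the facts $\Psi$, the choices $e_\ell$, and the facts
$$s\vee\neg e_x\vee\neg e_{\neg x}\ \text{ for each variable }x\text{ of }\varphi,\qquad \neg s\vee\neg e_\ell\vee y_\ell\ \text{ for each }\ell\in\mathrm{Lit}.$$
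Let $D_\varphi=D'_\varphi\cup\{\frac{\top:s}{\bot}\}$.

Call $K\subseteq\mathrm{Lit}$ *admissible* if $\{e_\ell\mid\ell\in K\}$ is consistent with the facts. A model with $s$ false exists exactly when $K$ has no complementary pair. A model with $s$ true exists exactly when $K$ is disjoint from some clause. By Lemma 1, the stable default sets of $D'_\varphi$ correspond to the maximal admissible sets. Those of $D_\varphi$ correspond to the maximal admissible sets that meet every clause.

A set of the latter kind has no complementary pair. By maximality it contains a literal of every variable, so it is a model of $\varphi$. Conversely, a model of $\varphi$ is admissible. Each proper superset meets every clause and has a complementary pair, so it is not admissible. This proves (1).

Any other maximal admissible set equals $\mathrm{Lit}\setminus C$ for some clause $C$. Admissibility is closed under subsets and easy to test, so maximality can be tested in polynomial time. This proves (2).

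For the treewidth, add $s$ to all spine bags, and add $y_x$ to the first bag in the segment of $y_{\neg x}$. The spine bags now have size at most $5c+5\le7c+3$. To that first bag, attach a bag with $s,y_x,y_{\neg x},e_x,e_{\neg x}$ and the three facts and two choices belonging to $x$. It has $10\le7c+3$ elements. A further leaf bag holds $s$ and the default $\frac{\top:s}{\bot}$. ∎

We can now state the general lower bound.

**Theorem 1.** *Assume Hypothesis 1, and let $\mathcal F$ be a language that is not thin. Then there is a constant $k$ such that, on theories over $\mathcal F$ of incidence treewidth at most $k$, none of Ext, CompSE, and #SE is solvable in polynomial time, and EnumSE is not solvable in time polynomial in the input and output. For #SE and EnumSE, this holds even for theories that consist of a satisfiable set of facts and of choices, which always have an extension.*

*Proof.* There is a $c$ with $\lambda(c,n)>\log n$ for infinitely many $n$. Fix an integer $\mu>2/\varepsilon$ and put $k=7c\mu+2$. For each large such $n$, let $m=\lfloor(\log n)^\mu\rfloor$.

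By Lemma 3, some conjunction of at most $c\mu$ formulas of size at most $n$ has a staircase of length $m$. Using it for every $g_j$ gives a $(c\mu,m)$-kit of cost at most
$$(c\mu(n+1))^{\lceil\log\log m\rceil}\le2^{(\log n)^2}.$$

Suppose one of the excluded algorithms exists. With this kit as advice, Proposition 1 lets us decide 3-SAT on at most $m$ clauses in time $2^{O((\log n)^2)}$. For Ext and CompSE we use $D_\varphi$. For #SE we test whether $D'_\varphi$ has more stable default sets than the at most $m$ known ones. For EnumSE we run the algorithm on $D'_\varphi$ for the time it may take if these are the only ones. Then $\varphi$ is unsatisfiable exactly when the algorithm stops in time and outputs no other set.

Hard-wiring the kit gives circuits of size $2^{O(m^{2/\mu})}$ for infinitely many $m$. This contradicts Hypothesis 1. ∎

## 5 Computing Stable Default Sets over Thin Languages

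We now give the matching algorithm. Throughout this section, $\mathcal F$ is testable, $D$ is a theory over $\mathcal F$ of size $n$ and incidence treewidth $k$, and
$$L=8^{k+1}\lambda(3k+3,n).$$

**Matrices of Nodes.** Take a nice TD of $I(D)$ of width $k$. Attach each vertex of $I(D)$ as a new leaf to the node that removes it. Delete all subtrees without new leaves, and suppress nodes with one child. The result is a binary tree $T$ with $O(n)$ nodes whose leaves are the vertices of $I(D)$. Every inner node $t$ keeps its bag. No leaf below $t$ lies in $\chi(t)$, and every neighbor in $I(D)$ of such a leaf is below $t$ or in $\chi(t)$.

A default $d$ *owns* the formulas $\gamma(d),\beta(d),\neg\alpha(d)$. A variable $x$ owns $x$ and $\neg x$. Let $\Phi$ be the set of all these formulas, where different occurrences count as different elements. Let $\Phi_t$ be the part owned by the leaves below $t$, including $t$ if it is a leaf. For $A\subseteq\Phi_t$ and $B\subseteq\Phi\setminus\Phi_t$, define
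$$M_t(A,B)=1\iff A\cup B\text{ is satisfiable}.$$

We identify equal rows and equal columns. Sets with the same row, or the same column, can be exchanged without affecting satisfiability. So if $t$ has children $t_1,t_2$, the row of $A_1\cup A_2$ at $t$ depends only on the rows $\rho_1,\rho_2$ of $A_1,A_2$ at the children. We write it as $\rho_1\sqcup\rho_2$. Likewise, the column of $B\cup A_2$ at $t_1$ depends only on the column $\kappa$ of $B$ at $t$ and on $\rho_2$. We write it as $\kappa\sqcup\rho_2$, and symmetrically for $t_2$.

**Lemma 5 ($\star$).** *No matrix $M_t$ has a staircase longer than $L$, and each has $2^{O(L^2)}$ distinct rows and columns. These rows and columns, their entries, and the operations $\sqcup$ can be computed in time $2^{O(L^2)}n^{O(1)}$.*

**Firing Defaults.** Listing 1 computes $\mathrm{cl}(U)$ for a given set $U\subseteq D$ by exchanging rows and columns between adjacent nodes. Each node $t$ remembers its last argument $\kappa_t$, initially undefined, and its last result $\rho_t$, initially the row of $\emptyset$. The *run for $U$* is one call at the root with its only column.

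> **Listing 1:** Procedure $\mathsf{FIRE}_t(\kappa)$.
> **In:** A column $\kappa$ of $M_t$. **Out:** A row of $M_t$.
> 1. If $\kappa=\kappa_t$, return $\rho_t$. Such a call is *idle*.
> 2. Set $\kappa_t\leftarrow\kappa$.
> 3. If $t$ is a default $d\in U$ that has not fired and $M_t(\{\neg\alpha(d)\},\kappa)=0$, then *fire* $d$ and set $\rho_t$ to the row of $\{\gamma(d)\}$.
> 4. If $t$ has children $t_1,t_2$, call $\mathsf{FIRE}_{t_1}(\kappa\sqcup\rho_{t_2})$ and then $\mathsf{FIRE}_{t_2}(\kappa\sqcup\rho_{t_1})$. Repeat this round until one leaves $\rho_{t_2}$ unchanged. Then set $\rho_t\leftarrow\rho_{t_1}\sqcup\rho_{t_2}$.
> 5. Return $\rho_t$.

After the run, let $A_d=\{\beta(d),\gamma(d)\}$ if $d$ has fired, and $A_d=\{\beta(d)\}$ otherwise. The default $d$ *passes* if
$$d\in U\iff M_d(A_d,\kappa_d)=1 .$$

**Lemma 6 ($\star$).** *The run for $U$ terminates and fires exactly $\mathrm{cl}(U)$. At each node, the arguments of the non-idle calls strictly decrease. All defaults pass if and only if $U=J(\mathrm{cl}(U))$.*

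**Tables.** The DP algorithm handles all sets $U$ at once by storing the possible exchanges along each edge of $T$. A *record* for $t$ is a nonempty sequence of pairs $(\kappa,\rho)$ of a column and a row of $M_t$, with strictly decreasing columns. A record for a default $d$ also has a bit that says whether $d\in U$.

Given records for $t$ and its children, if any, we can execute the procedure of $t$ *in isolation*. We call it with the successive columns of its own record, and we answer each non-idle call to a child from the next pair in that child's record. The pairs read so far determine the remembered values of the children. The records *fit* if the arguments of these non-idle calls are exactly the columns in the children's records, and the results at $t$ are exactly the rows in its own record, all in order. A *labeling* chooses a record for every node so that the records fit everywhere.

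**Lemma 7 ($\star$).** *For every $U\subseteq D$, exactly one labeling has the bits of $U$. It lists the non-idle calls of the run for $U$.*

For each record, the table of $t$ stores the number of its fitting extensions to the subtree of $t$ in which all defaults pass.

**Theorem 2 ($\star$).** *Over a testable language, Ext, CompSE, and #SE are solvable in time $2^{O(L^3)}n^{O(1)}$. After a pre-computation within the same bound, EnumSE is solvable with delay $O(n)$ on a unit-cost RAM.*

*Proof (Idea).* Records have at most $L+1$ pairs, so tables have $2^{O(L^3)}$ entries. Each stable default set has exactly one labeling in which all defaults pass. ∎

## 6 The Dichotomy

We combine the two bounds. The function $\tau$ below need not be computable, since we place no effectiveness condition on thinness.

**Theorem 3.** *Assume Hypothesis 1. For every language $\mathcal F$, the following are equivalent for theories over $\mathcal F$ of size $n$ and incidence treewidth at most $k$.*

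1. *$\mathcal F$ is thin and testable.*
2. *For some function $\tau$, the problems Ext, CompSE, and #SE are solvable in time $\tau(k)\,n^{O(1)}$, and EnumSE is solvable with such a pre-computation and linear delay.*
3. *For every fixed $k$, Ext is solvable in polynomial time.*

*The implication from (1) to (2) holds without the hypothesis.*

*Proof.* Suppose (1) and fix $k$. By Lemma 3,
$$\lambda(3k+3,n)^4\le\lambda(12k+12,n)\le\log n$$
for large $n$. Hence $L^3=o(\log n)$. The factor $2^{O(L^3)}$ in Theorem 2 is therefore at most $n$ above a threshold that depends only on $k$. Below that threshold it is bounded by a function of $k$. This gives (2), which implies (3).

Suppose (3). By Theorem 1, $\mathcal F$ is thin. To compare $f[a]$ with $f[a']$, take copies $f',f''$ of $f$ in which the assigned variables are renamed apart. Form the theory with the facts $f'$ and $\neg f''$ and with unit clauses that fix the renamed variables to $a$ and $a'$. Its incidence treewidth is at most 2: use a path of bags $\{f',\neg f'',x\}$, one for each variable $x$, and leaf bags for the unit clauses. By Lemma 1, the theory has a stable default set exactly when $f[a]\not\models f[a']$. Two such queries decide equivalence, so $\mathcal F$ is testable. ∎

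For explicit languages the kits can be constructed, and Hypothesis 1 is not needed. Below, satisfiability refers to a set $\Psi\subseteq\mathcal C_B$, with $k$ the treewidth of $I(\Psi)$.

**Corollary 1 ($\star$).** *Consider theories over the chain language $\mathcal C_B$.*

1. *If $B(r)=(\log r)^{o(1)}$, then statement (2) of Theorem 3 holds.*
2. *If $B(r)=\lceil\log(r+1)\rceil$, then satisfiability is FPT. For fixed $k$, Ext is solvable in time $2^{O((\log n)^{9k+9})}$. For every fixed $c\ge1$ and $k=7c+2$, it is not solvable in time $2^{o((\log n)^{2c})}$ unless ETH fails.*
3. *If $B(r)=r$, then satisfiability is polynomial for every fixed $k$. For every fixed $k\ge9$, Ext is NP-complete and #SE is #P-hard. The same holds for the language generated by cardinality constraints on literals of distinct variables.*

Finally, a natural closure property simplifies the criterion and makes the constant absolute. Call $\mathcal F$ *closed under identification* if there is a polynomial $p$ with the following property. Whenever identifying variables in a member of $\mathcal F$ leaves $r$ variables, the result is equivalent to a member of size at most $p(r)$. The language generated by all 2-CNFs is an example.

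**Corollary 2 ($\star$).** *If $\mathcal F$ is slim and testable, the time bound of Theorem 2 is $2^{2^{O(k)}}n^{O(1)}$. If $\mathcal F$ is closed under identification and not slim, then Ext over $\mathcal F$ has no $n^{o(\log n)}$-time algorithm at incidence treewidth 9, unless 3-SAT has circuits of size $2^{o(m)}$.*

## 7 Conclusion

Under Hypothesis 1, the fixed-parameter tractability results of [7] extend to the incidence graph exactly for the thin testable languages. For these, our pre-computation is polynomial, whereas the one in [7] is linear. For every other language, polynomial time fails at a constant treewidth. Under ETH this happens even for some languages whose satisfiability problem is FPT.

Three questions remain. We do not know the least treewidth at which Ext is NP-hard for chains or cardinality constraints. Our algorithm uses closure under negation, so separate languages for prerequisites, justifications, and conclusions may give a finer classification. Finally, the decompositions of Lemma 4 branch recursively, and we do not know whether the dichotomy also holds for incidence pathwidth.

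## A Properties of Staircases

*Proof of Lemma 2.* (1) Write the sequence in increasing order as $b_0<b_1<\dots<b_N$. Choose a row $a_i$ with a 1 in $b_i$ and a 0 in $b_{i-1}$. Then $a_i$ has a 0 in every $b_j$ with $j<i$. This is a staircase, so $N\le\ell$.

(2) In an inclusion-minimal set of columns with a given union, each column has a 1 in a row where all the others have 0. This gives a staircase, so the set has at most $\ell$ members. Hence the $q$ columns have at most $(q+1)^\ell$ distinct unions, which bounds the number of distinct columns.

To each row, associate the union of those among the $q$ columns in which it has a 0. If two rows have the same associated union, each has a 0 in every one of the $q$ columns in which the other does. They agree on the $q$ columns and hence on all columns. This bounds the number of distinct rows.

(3) Use induction on $\ell+\ell'$. The claim is trivial if all rows are equal. Otherwise some column $b$ contains both values, and $\ell,\ell'\ge1$. A staircase among the rows with a 0 in $b$ can be extended at the front by $b$ and a row with a 1 in $b$. These rows therefore have no staircase longer than $\ell-1$. Symmetrically, the complement of the remaining rows has no staircase longer than $\ell'-1$. By induction, each part has at most $2^{\ell+\ell'-1}$ distinct rows. ∎

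*Proof of Lemma 3.* Take two conjunctions with staircases $(a_i,b_i)$ and $(a'_{i'},b'_{i'})$, and rename their variables apart. Order the pairs $(a_i\cup a'_{i'},\,b_i\cup b'_{i'})$ lexicographically by $(i,i')$. They form a staircase of the combined conjunction, since $(i,i')>(j,j')$ implies $i>j$ or $i'>j'$.

For the second claim, the rows of a staircase are distinct, and a row of a conjunction is determined by the rows of its conjuncts. ∎

## B Proof of Correctness

*Proof of Lemma 6.* Let $S$ be the set of defaults fired so far, and regard $E(S)$ as a subset of $\Phi$. Call the column of $E(S)\setminus\Phi_t$ the *current column* at $t$.

By induction over the steps of the run and the definition of $\sqcup$, every call at $t$ receives the current column. Also, whenever no call at $t$ is active, $\rho_t$ is the row of $E(S)\cap\Phi_t$. A round that changes $\rho_{t_2}$ therefore fires a default, so the run terminates. As $S$ grows, current columns can only decrease. Hence the arguments of non-idle calls strictly decrease.

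We claim that when a call at $t$ returns, $\kappa_{t'}$ is current for every $t'$ in the subtree of $t$. We argue by induction over the returns, using that these current columns depend only on the current column at $t$ and on the defaults fired below $t$.

For an idle call, neither of these has changed since the previous return. For a non-idle call, $\kappa_t$ is current because only defaults below $t$ fire during the call. If $t$ has children, the claim holds below $t_2$ by the last call at $t_2$. It held below $t_1$ after the last call at $t_1$. Since then no default below $t_1$ has fired, and the current column $\kappa\sqcup\rho_{t_2}$ at $t_1$ has not changed. This proves the claim.

A default $d$ fires only if $d\in U$ and $E(S)\models\alpha(d)$, so $S\subseteq\mathrm{cl}(U)$ throughout. At the end, each unfired $d\in U$ has failed the test of Line 3 with the argument $\kappa_d$, which is current. Thus $E(S)\not\models\alpha(d)$, and $S=\mathrm{cl}(U)$. For the same reason, $M_d(A_d,\kappa_d)=1$ exactly when $d\in J(S)$. ∎

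*Proof of Lemma 7.* In the run for $U$, every node is called, and its first call is not idle. By Lemma 6, the non-idle calls form records, and these fit by definition.

Now take any labeling with the bits of $U$. Read each record as an alternating sequence of arguments and results. An *event* of the run is the start or the return of a non-idle call. We show by induction that every event agrees with the next unread entry of the corresponding record.

The first event does, because the root has only one column. Every later event is produced by some node $t$, which either calls a child or returns. The event is determined by the bit of $t$, if it has one, by the arguments that $t$ has received, and by the results its children have returned. So far all of these agree with the records. The isolated execution of $t$ therefore produces the same event. Since the records fit, this event is the next entry.

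It remains to see that no entry is left unread. The record of the root has a single pair and is read completely. If the record of $t$ is read completely, the run has reproduced the whole isolated execution of $t$. Since the records fit, those of its children are read completely too. Thus the labeling is the one given by the run. ∎

## C Proof of Runtime Guarantees

We use the notation of Section 5. Let $w$ be the maximum of $w(f)$ over the formulas owned by defaults. The first lemma is the usual DP over subfunctions; compare [4].

**Lemma 8.** *Over a testable language, given a nice TD of $I(D)$ of width $k$, satisfiability of any $A\subseteq\Phi$ can be decided in time $(2w)^{O(k+1)}n^{O(1)}$.*

*Proof.* For a node $t$ of the nice TD, let $V_t$ be the set of variables removed at or below $t$. Let $\Phi_t$ be the set of formulas owned by the vertices removed there. Call two assignments of $V_t$ *equivalent* if they give the same subfunction of every formula outside $\Phi_t$. Among these formulas, only those owned by defaults in $\chi(t)$ can mention $V_t$. So there are at most $w^{3(k+1)}$ classes, and equivalence can be decided in polynomial time.

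For every assignment $\zeta$ of the bag variables, consider the assignments $\theta$ of $V_t$ with $\theta\cup\zeta\models A\cap\Phi_t$. We keep one of them from each class that contains one.

A leaf keeps the empty assignment, and an introduce node copies the lists of its child. A join node forms unions of entries for the same $\zeta$. A node removing a variable merges the lists for the values that $A\cap\{x,\neg x\}$ permits, where $x,\neg x$ are the literals owned by that variable, and adds the value to each entry. A node removing a default discards the entries that violate one of its formulas in $A$. In every case we then delete equivalent duplicates.

No class is lost, because replacing an assignment at a child by an equivalent one preserves the subfunctions of all formulas not yet checked. Hence $A$ is satisfiable exactly when the list at the root is nonempty. ∎

*Proof of Lemma 5.* The matrix of a leaf has at most $8\le L$ rows and at most $2^8$ distinct columns. Let $t$ be an inner node, and let $V_t$ be the set of variables below it. Let $\Delta$ be the set of at most $3k+3$ formulas owned by defaults in $\chi(t)$. Formulas in $\Phi_t$ mention only $V_t$ and bag variables. Formulas outside $\Phi_t\cup\Delta$ do not mention $V_t$.

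*Staircases.* Let $(A_i,B_i)$ be a staircase of $M_t$. Choose a model $\theta_i\cup\eta_i$ of $A_i\cup B_i$, where $\theta_i$ assigns $V_t$ and $\eta_i$ assigns all other variables. Group the indices by $B_i\cap\Delta$ and by the values of $\eta_i$ on the bag variables. There are at most $8^{k+1}$ groups.

Consider one group, with common set $\Gamma=B_i\cap\Delta$. For $i,j$ in this group, $\theta_i\cup\eta_j$ satisfies $A_i$ and $B_j\setminus\Gamma$. It therefore falsifies $\bigwedge\Gamma$ if $i>j$, and it satisfies $\bigwedge\Gamma$ if $i=j$. This is a staircase of $\bigwedge\Gamma$. Each group thus has at most $\lambda(3k+3,n)$ members, and the original staircase has length at most $L$.

*Number of rows and columns.* Call a column *elementary* if it is the column of $\Gamma\cup\eta$, where $\Gamma\subseteq\Delta$ and $\eta$ is an assignment of all variables outside $V_t$, written as a set of literals. This column depends only on its *type*, which consists of $\Gamma$, the values of $\eta$ on the bag variables, and the subfunctions $f[\eta]$ for $f\in\Delta$. There are at most $q=(2w)^{3(k+1)}$ types.

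The column of any set $B$ is the union of the elementary columns with $\Gamma=B\cap\Delta$ and $\eta\models B\setminus\Delta$. By Lemma 2(2), there are at most $(q+1)^L$ distinct rows and at most that many distinct columns.

Every formula owned by a default, and also its negation, is equivalent to a member of $\mathcal F$ of size at most $n$ on the same variables. Lemma 2(3) gives $w\le2^{2\lambda(1,n)}$. Hence $\log q\le9(k+1)\lambda(1,n)\le2L$, and $(q+1)^L=2^{O(L^2)}$.

*Computation.* By Lemma 8, any entry of any $M_t$ can be computed in time $2^{O(L)}n^{O(1)}$.

First list one elementary column of each type. To do so, assign the variables outside $V_t$ one at a time. After each step, keep one partial assignment for each combination of values on the bag variables and subfunctions of $\Delta$. Testability permits this, and at most $q$ assignments are kept.

Next compute representatives of the rows bottom-up. At a leaf take all subsets of $\Phi_t$. At an inner node take all unions of representatives of the two children, and remove duplicates by comparing them on the elementary columns.

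Then compute representatives of the columns top-down. At the root take $\emptyset$. At a child $t_1$ of $t$, take all unions of a column representative of $t$ and a row representative of the sibling $t_2$. Remove duplicates by comparing them on the row representatives of $t_1$. Equal rows at leaves can now be identified as well.

Finally, tabulate $\sqcup$ by evaluating unions of representatives against the representatives on the other side. All steps together take time $2^{O(L^2)}n^{O(1)}$. ∎

*Proof of Theorem 2.* By Lemmas 2(1) and 5, a record has at most $L+1$ pairs, and each node has $2^{O(L^3)}$ records. They can be listed without knowing $L$, by extending strictly decreasing sequences of columns. Fitting can be checked in $O(L)$ rounds, since every round either reads a pair from the record of $t_2$ or ends its loop. At a default, a fitting record determines whether the default fires and whether it passes.

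By Observation 1 and Lemmas 6 and 7, the stable default sets correspond bijectively to the labelings in which all defaults pass. We count these bottom-up. A record at a leaf has count 1 if it fits and, for a default, passes; otherwise it has count 0. At an inner node, the count of a record is the sum, over all fitting pairs of child records, of the products of their counts. All counts have $O(nL^3)$ bits. Their sum at the root solves #SE and Ext within the stated time, which also covers computing the TD.

For CompSE and EnumSE, delete the records of count 0. With each remaining record of an inner node, store the list of fitting pairs of remaining child records. A labeling is obtained by choosing a record at the root and then, in pre-order, one pair at each inner node. No choice leads to a dead end.

To pass to the next labeling, advance the last choice that can be advanced and reset all later choices to their first options. This takes $O(n)$ steps, as does reading the fired defaults from the leaves. Every stable default set is output exactly once. ∎

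## D Proofs of the Corollaries

*Proof of Corollary 1.* (1) follows from Example 1 and the unconditional implication in Theorem 3.

(2) Here $w=O(\log n)$. Lemma 8 decides satisfiability in time $(\log n)^{O(k+1)}n^{O(1)}$, which is FPT. For fixed $k$, Lemma 3 gives $L=O((\log n)^{3k+3})$, and Theorem 2 gives the upper bound for Ext.

For the lower bound, construct a $(c,m)$-kit as follows. Let $\ell_j=\lceil N_j^{1/c}\rceil$. By Example 1, $\mathcal C_B$ contains a padded chain with $4^{\ell_j}$ literals and a staircase of length $\ell_j$. Let $g_j$ be the conjunction of $c$ disjoint copies, with the product staircase from Lemma 3.

We have $\ell_1=O(m^{1/(2c)})$, and the other $O(\log\log m)$ values are $O(m^{1/(4c)})$. The kit therefore has cost $2^{O(m^{1/(2c)})}$ and can be built within such a time bound. Proposition 1 produces theories with $\log n=O(m^{1/(2c)})$ and incidence treewidth at most $7c+2$. The excluded algorithm would solve 3-SAT in time $2^{o(m)}$.

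(3) The unpadded chains of Example 1 form a $(1,m)$-kit of cost $\prod_jO(N_j)=m^{O(1)}$. Proposition 1 is then a parsimonious polynomial-time reduction from 3-SAT, with incidence treewidth at most 9.

For cardinality constraints, use "at least $N$ of $\neg x_1,\dots,\neg x_N,y_1,\dots,y_N$". Let $a_i$ and $b_i$ make exactly the first $i$ variables of their side true. The constraint holds under $(a_i,b_j)$ exactly when $i\le j$, so the same reduction applies.

Both languages are testable and have $w\le n+1$. For fixed $k$, Lemma 8 therefore runs in polynomial time. A guessed set $S$ can be checked against Definition 1 with polynomially many satisfiability tests on subsets of $\Phi$. Hence Ext is in NP. ∎

*Proof of Corollary 2.* If $\mathcal F$ is slim, Lemma 3 gives $L=2^{O(k)}$, and Theorem 2 applies.

Suppose $\mathcal F$ is closed under identification and not slim. By Lemma 2(3) and closure under negation, for every $N$ some single formula of $\mathcal F$ has a staircase of length $N$. Identify two row variables whenever they have equal values under every $a_i$, and treat the column variables likewise. The staircase survives, and at most $2^{N+1}$ variables remain. Thus $\mathcal F$ has a formula of size $2^{O(N)}$ with a staircase of length $N$.

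For every $m$, these formulas give a $(1,m)$-kit of cost $2^{O(\sum_jN_j)}=2^{O(\sqrt m)}$. Proposition 1 produces theories of size $2^{O(\sqrt m)}$ and incidence treewidth at most 9. With the kit hard-wired, an $n^{o(\log n)}$-time algorithm for Ext gives circuits of size $2^{o(m)}$ for 3-SAT. ∎
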